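# Distributed control of scale-invariant networks via finite-step control Lyapunov functions and property A

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the maximum norm is a finite-step control Lyapunov function (fs-CLF) for a family of networks, with constants independent of their size. We ask whether its decay can be achieved when each subsystem sees only states within a fixed distance. For Lipschitz, scale-invariant dynamics without state constraints, on a class of graphs of bounded degree, we show that this is always possible if and only if the class has Yu's property A. Under property A, a contractive multi-step model predictive controller with periodically changing cells comes arbitrarily close to the centralized decay rate, at the price of a longer step. No convexity is needed. Without property A there are linear networks that a central controller steers to zero in a bounded number of steps, while no feedback of bounded radius prevents exponential growth. Examples show that the longer step can be necessary and that scale invariance cannot be dropped.

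## 1. Introduction

Finite-step Lyapunov functions need to decrease only over a block of time steps. This freedom makes a norm a valid certificate for every exponentially stable system [1], and it leads to nonconservative small-gain conditions for networks [2]. Noroozi, Geiselhart, Grüne and Wirth [3] carried the idea over to control design. They attach to a fs-CLF an *admissible finite-step feedback*, which maps the state to the next $M$ inputs, and compute one by contractive model predictive control (MPC). As future work they propose to combine this with small-gain theory to obtain distributed MPC.

The feedback that comes with a fs-CLF, however, may use the entire state. This raises the question of the present paper: *if the maximum norm is a fs-CLF for a network, can the feedback be chosen with a communication radius independent of the size of the network?* The maximum norm is the certificate underlying small-gain conditions in maximum form. It is also the natural norm when every subsystem may be perturbed at once.

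We consider Lipschitz networks whose sets of possible successors scale with the state. These include linear networks, continuous networks that are piecewise linear on cones, and networks controlled by local switching between linear modes. State constraints are not treated. For graph classes of bounded degree, the answer is affirmative for all such networks exactly when the class has *property A*, a condition introduced by Yu in coarse geometry [4]. Grids, trees and planar graphs have this property. Expanders do not.

The positive part relies on the finite-step idea. We divide the network into cells, and each cell solves its own contractive problem. The plans may conflict along cell boundaries, where the state may grow. We move the boundaries so that no slowly travelling error meets them often, and contraction appears after several blocks. For the negative part we construct linear networks in which every neighborhood obeys a conservation law that the whole network does not obey.

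The closest work on fs-CLFs is the distributed scheme of Noroozi and Sharifi [5]. It handles state constraints and gives a practical stability estimate under additional feasibility conditions. Its gain matrix may be dense, which can require network-wide communication [5, Remark 2]. Localized MPC for linear networks is developed in [6, 7]. Shin et al. [8] derive a size-independent radius from centralized stabilizability and detectability in the linear-quadratic setting. They assume subexponential growth of the graph, which excludes general trees; see also [9]. Our result allows nonconvex problems and exponential growth, and its condition on the graphs is necessary as well as sufficient. We know of no earlier characterization of this kind.

Several tools are borrowed. Shifted partitions go back at least to Baker [10]. Our random partitions use exponential clocks [11], and the local lemma was applied to random partitions in [12]. Large girth is a classical source of lower bounds for local algorithms [13]. Lemma 11 is essentially known from work of Elek, Kun, and Deng and Tian [14, 15, 16].

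Section 2 fixes notation, and Section 3 defines the networks and property A. Section 4 contains the controller, the obstruction and the resulting characterization. Conclusions follow in Section 5.

## 2. Notation

We write $\mathbb N^*$ for the positive integers and $\#S$ for the cardinality of a set $S$. The maximum norm is $|\cdot|$. The $1$-norm and the Euclidean norm are $|\cdot|_1$ and $|\cdot|_2$.

Graphs are finite, simple and undirected. A graph $G$ has node set $I(G)$ and path metric $\operatorname{dist}$, and $N_r(i)$ is the closed ball of radius $r$ around $i$. The girth is the length of a shortest cycle. A graph is cubic if every node has degree three.

Throughout, $\mathcal G$ is a class of connected graphs of degree at most $D\ge 1$, and $b:=D+1$. Thus $\#N_r(i)\le b^r$.

## 3. Preliminaries

We first give a version of the fs-CLF property with explicit constants, so that networks of different sizes can be compared. We then recall property A.

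### 3.1. Finite-step control Lyapunov functions for networks

A network on $G$ is a system

$$x_i(t+1)=g_i\big(x(t),u_i(t)\big),\qquad i\in I(G),\tag{1}$$

with $x_i\in\mathbb R^{n_i}$, $x=(x_i)\in\mathbb R^n$, $u_i\in\mathcal U_i\subseteq\mathbb R^{m_i}$ and continuous $g_i$. It is *linear* if every $g_i$ is linear and $\mathcal U_i=\mathbb R^{m_i}$.

A *finite-step feedback of length $T\in\mathbb N^*$* is a family $q$ of maps $q_i:\mathbb R^n\to\mathcal U_i^T$. The solution with initial state $\xi$ and inputs $q(\xi)$ is denoted by $x(t,\xi,q)$, $0\le t\le T$.

**Definition 1.** Let $a,d\ge1$, $M\in\mathbb N^*$ and $c\in[0,1)$. Network (1) is *of type* $(a,M,c,d)$ if the following hold.

- **(A1)** $|g_i(\xi,\mu)-g_i(\eta,\mu)|\le a\max_{j\in N_1(i)}|\xi_j-\eta_j|$ for all $i,\xi,\eta$ and $\mu\in\mathcal U_i$.
- **(A2)** $g_i(w\xi,\mathcal U_i)=w\,g_i(\xi,\mathcal U_i)$ as sets, for all $i,\xi$ and $w>0$.
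- **(A3)** There is a feedback $q$ of length $M$ such that, for all $\xi$,
$$|x(t,\xi,q)|\le d|\xi|\quad(0\le t\le M),\qquad |x(M,\xi,q)|\le c|\xi|.$$

**Remark 2.** Condition (A3) says that $V(\xi)=|\xi|$ is a fs-CLF in the sense of [3], with linear comparison functions. Under the scale invariance (A2), linearity is no restriction for a single network, since trajectories starting on the unit sphere can be rescaled. Condition (A2) holds if $\mathcal U_i$ is a cone and $g_i$ is positively homogeneous of degree one in $(\xi,\mu)$. It also holds for arbitrary $\mathcal U_i$ if $g_i$ has this homogeneity in $\xi$ alone.

**Definition 3.** A finite-step feedback has *radius* $r$ if each $q_i(\xi)$ depends only on the $\xi_j$ with $j\in N_r(i)$.

Such a feedback may be discontinuous and may be designed from the whole model. The definition also covers deterministic controllers with memory and repeated measurements. If their memory is initialized independently of $\xi$ and they communicate over $r_0$ edges per time step, then their first $T$ inputs form a feedback of radius $T(r_0+1)$.

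### 3.2. Property A

**Definition 4.** The class $\mathcal G$ has *property A* if for every $\varepsilon>0$ there is $R\in\mathbb N^*$ with the following property. Every $G\in\mathcal G$ admits probability vectors $\varphi_i$ on $I(G)$, $i\in I(G)$, such that $\varphi_i$ is supported in $N_R(i)$ and $|\varphi_i-\varphi_{i'}|_1\le\varepsilon$ for adjacent $i,i'$.

Classes of uniformly subexponential growth and classes of finite asymptotic dimension have property A, whereas expander families do not [17]. Trees, planar graphs and all classes excluding a fixed minor have finite asymptotic dimension [18].

## 4. fs-CLF-based distributed control

We treat sufficiency and necessity of property A in turn and then combine them.

### 4.1. Contractive multi-step MPC with changing cells

Fix a network of type $(a,M,c,d)$. Each cell solves a normalized version of the contractive problem in [3], in which the states of adjacent cells are bounded decision variables.

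**Problem 5.** Given $C\subseteq I(G)$ and $(\eta_i)_{i\in C}$ with $|\eta_i|\le1$, solve

$$
\begin{aligned}
\min_{y(0),\dots,y(M)}\ &\sum_{t=0}^{M-1}\max_{i\in C}|y_i(t)|\\
\text{s.t. }\ &y_i(0)=\eta_i,\quad |y_i(M)|\le c &&(i\in C),\\
&y_i(t+1)\in g_i(y(t),\mathcal U_i) &&(i\in C,\ 0\le t<M),\\
&|y(t)|\le d &&(0\le t\le M).
\end{aligned}
$$

By (A1), only components in or adjacent to $C$ matter. The problem is feasible: extend $\eta$ by zero and apply (A3). Our proofs use only feasibility, so any feasible point may replace a minimizer. We fix one choice for each $(C,\eta)$.

Let $\lambda\in[1/2,1)$, and let $\mathcal P_1,\dots,\mathcal P_k$ be partitions of $I(G)$ into cells. The partitions are chosen offline and repeated periodically.

**Algorithm 6.** At time $(s-1)M$, $s\in\mathbb N^*$, each cell $C\in\mathcal P_s$ acts as follows.

1. Measure the current states $\xi_i$, $i\in C$, and set $w_i:=\max_{j\in C}\lambda^{\operatorname{dist}(i,j)}|\xi_j|$.
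2. If $\xi$ vanishes on $C$, set $y:=0$. Otherwise obtain $y$ from Problem 5 with $\eta_i:=\xi_i/w_i$.
3. During the next $M$ steps, apply at each $i\in C$ inputs satisfying
$$g_i\big(w_iy(t),u_i(t)\big)=w_iy_i(t+1),\qquad t=0,\dots,M-1.\tag{2}$$

Inputs satisfying (2) exist by (A2) if $w_i>0$, and by (A3) for the zero state if $w_i=0$.

Call a node $i$ *interior* for a partition if $N_M(i)$ lies in one cell. Put

$$S:=ad\sum_{t=0}^{M-1}(2a)^t,\qquad L:=d+3S,\qquad c_1:=c+(\lambda^{-1}-1)S.$$

Then $0<c_1<L$. The next lemma shows that the influence of a state decays with distance, at a rate independent of the size of the cells.

**Lemma 7.** *Consider one block of Algorithm 6, starting from $x(0)=\xi$, and let $W_i:=\max_{j\in I(G)}\lambda^{\operatorname{dist}(i,j)}|\xi_j|$. Then $|x_i(t)|\le LW_i$ for all $i$ and $t\le M$. If $i$ is interior, then $|x_i(M)|\le c_1W_i$.*

*Proof.* We have $w_i\le W_i$, and $W_j\le2W_i$ for adjacent $i,j$. If these nodes also share a cell, then $\lambda w_i\le w_j\le w_i/\lambda$, so

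$$|w_j-w_i|\le(\lambda^{-1}-1)W_i.\tag{3}$$

Let $y^i$ be the plan of the cell containing $i$, and set $z_i(t):=w_iy^i_i(t)$. Then

$$z(0)=\xi,\qquad |z_i(t)|\le dW_i,\qquad |z_i(M)|\le cW_i.$$

By (2) and (A1), the errors $\Delta_i(t):=|x_i(t)-z_i(t)|$ satisfy

$$\Delta_i(t+1)\le a\max_{j\in N_1(i)}\Delta_j(t)+a\max_{j\in N_1(i)}|z_j(t)-w_iy^i_j(t)|.$$

The last maximum is always at most $3dW_i$. If $N_1(i)$ lies in one cell, it is at most $(\lambda^{-1}-1)dW_i$ by (3). Induction on $t$ gives

$$\Delta_i(t)\le 3ad\sum_{s=0}^{t-1}(2a)^s\,W_i,$$

and the factor $3$ can be replaced by $\lambda^{-1}-1$ whenever $N_t(i)$ lies in one cell. Adding the bounds on $z_i$ proves both claims. ∎

For $\varrho\in\mathbb N^*$, call a sequence of nodes $i_1,\dots,i_k$ *$\varrho$-slow* if $\sum_{s=1}^{k-1}\operatorname{dist}(i_s,i_{s+1})\le\varrho k$. We now choose partitions whose boundaries are rarely met by any slow sequence.

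**Lemma 8.** *Let $\mathcal G$ have property A, and let $M,\varrho\in\mathbb N^*$ and $\delta\in(0,1)$. There are $k,R\in\mathbb N^*$ such that every $G\in\mathcal G$ has partitions $\mathcal P_1,\dots,\mathcal P_k$ with the following properties.*

1. *Any two nodes in a common cell have distance at most $2R$.*
2. *For every $\varrho$-slow sequence $i_1,\dots,i_k$, there are fewer than $\delta k$ indices $s$ for which $i_s$ is not interior for $\mathcal P_s$.*

*Proof.* Choose $\varepsilon>0$ so small that $p:=b^M\varepsilon$ satisfies

$$2^{\varrho+2}b^\varrho p^\delta\le(2b^{2\varrho})^{-1}.$$

Take $R$ and $\varphi_i$ from Definition 4. Then choose $k$ with $\mathrm e\,b^{2(M+R)}\le2^k$.

Let $\tau_{s,j}$, for $1\le s\le k$ and $j\in I(G)$, be independent exponential random variables of rate one. In round $s$, node $i$ takes the label $j$ that minimizes $\tau_{s,j}/\varphi_i(j)$. The cells of $\mathcal P_s$ are the sets of nodes with a common label. The cell with label $j$ lies in $N_R(j)$, which gives the first property.

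For adjacent $i,i'$, let $\underline\varphi$ and $\overline\varphi$ be the componentwise minimum and maximum of $\varphi_i,\varphi_{i'}$. Both nodes take label $j$ if

$$\tau_{s,j}/\underline\varphi(j)<\tau_{s,j'}/\overline\varphi(j')\quad\text{for all }j'\ne j.$$

This event has probability at least $\underline\varphi(j)/|\overline\varphi|_1$. Summing over $j$, the labels agree with probability at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. A union bound over a spanning tree of $N_M(i)$ shows that $i$ fails to be interior with probability at most $p$.

Let $\mathcal B_i$ be the event that some $\varrho$-slow sequence ending at $i$ violates the second property. The successive distances can be chosen in at most $2^{(\varrho+1)k}$ ways, and each choice allows at most $b^{\varrho k}$ sequences. Since the rounds are independent, a fixed sequence violates the property with probability at most $2^kp^{\delta k}$. Hence

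$$\mathbb P(\mathcal B_i)\le(2^{\varrho+2}b^\varrho p^\delta)^k\le2^{-k}b^{-2\varrho k}=:p_0.$$

The event $\mathcal B_i$ depends only on the $\tau_{s,j}$ with $j\in N_{\varrho k+M+R}(i)$. It is therefore mutually independent of all but at most $\Gamma:=b^{2(\varrho k+M+R)}$ of the events, counting itself. The Lovász local lemma [19, Chapter 5] states that such events can be avoided simultaneously if $\mathrm e\,p_0\Gamma\le1$. This inequality holds by the choice of $k$. ∎

**Proposition 9.** *Let $\mathcal G$ have property A. For every type $(a,M,c,d)$ and every $\sigma\in(c,1)$ there are $\lambda,k,r$ such that the following holds. For every network of this type on a graph in $\mathcal G$, Algorithm 6 with suitable partitions defines a feedback $\hat q$ of length $kM$ and radius $r$ satisfying*

$$|x(t,\xi,\hat q)|\le L^k|\xi|\quad(t\le kM),\qquad |x(kM,\xi,\hat q)|\le\sigma^k|\xi|.\tag{4}$$

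*Proof.* Choose $\lambda$, then $\varrho$ and $\delta$, so that

$$c_1<\sigma,\qquad L\lambda^\varrho\le\sigma,\qquad c_1^{1-\delta}L^\delta\le\sigma.$$

Take $k$, $R$ and the partitions from Lemma 8. Within one block, the inputs and states at a node depend only on states at the start of the block within distance $2R+M$. Thus we may take $r=k(2R+M)$. The first estimate in (4) follows from Lemma 7.

Set $\mu_s(i):=c_1$ if $i$ is interior for $\mathcal P_s$, and $\mu_s(i):=L$ otherwise. Iterating Lemma 7 yields

$$|x(kM,\xi,\hat q)|\le|\xi|\max_{i_1,\dots,i_k}\ \lambda^{\sum_{s<k}\operatorname{dist}(i_s,i_{s+1})}\prod_{s=1}^k\mu_s(i_s).$$

For a $\varrho$-slow sequence, the expression under the maximum is at most $(c_1^{1-\delta}L^\delta)^k$. For any other sequence it is at most $(L\lambda^\varrho)^k$. Both bounds are at most $\sigma^k$. ∎

**Remark 10.** (a) Repeating $\hat q$ gives $|x(t)|\le(L/\sigma)^k\sigma^{t/M}|\xi|$ for all $t$. The rate $\sigma^{1/M}$ can be arbitrarily close to the rate $c^{1/M}$ certified by (A3).

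(b) The state $x_i(kM)$ depends only on $\xi$ in $N_r(i)$. Setting the other components to zero in (4) gives
$$|x_i(kM)|\le\sigma^k\max_{j\in N_r(i)}|\xi_j|.$$
This is a finite-step small-gain estimate with a sparse gain matrix.

(c) Suppose that (A3) holds only for $|\xi|\le1$, and (A2) only as the inclusion $w\,g_i(\xi,\mathcal U_i)\subseteq g_i(w\xi,\mathcal U_i)$ for $0<w\le1$. This covers linear dynamics with bounded convex input sets containing zero. For $|\xi|\le L^{-k}$ all weights stay at most one, so the proofs apply unchanged. The region of attraction then contains a cube whose radius is independent of the network size.

### 4.2. An obstruction in the absence of property A

The first step is to find cubic graphs of large girth in any class without property A. The expansion statement in Step 1 below is Elek's theorem [14], and its reduction from weights to cardinalities follows an idea also used in [20]. Kun [15] extracted graphs of large girth from locally expanding graphs, and Deng and Tian [16, Section 3] did so for spaces without property A. We include a proof of the version needed here.

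**Lemma 11.** *Suppose that $\mathcal G$ does not have property A. Then there is $\ell\in\mathbb N^*$ such that for every $\gamma\in\mathbb N^*$ there are $G\in\mathcal G$, a cubic graph $H$ of girth greater than $\gamma$, and a map $\pi:I(H)\to I(G)$ with the following properties. Each fiber of $\pi$ has at most $b^\ell$ elements, and adjacent nodes have images at distance at most $\ell$.*

*Proof.* *Step 1.* We claim that there is $h>0$ such that, for every $K$, some $G\in\mathcal G$ has a nonempty induced subgraph $F$ satisfying

$$\text{at least }h\,\#Y\text{ edges of }F\text{ leave }Y,\quad\text{for all }Y\subseteq I(F),\ \#Y\le K.\tag{5}$$

Suppose not. Then for each $h$ there is $K(h)$ such that every nonempty induced subgraph contains a set violating (5). Successively remove such sets together with their outer neighbors. Deleting only those outer neighbors, which form at most a fraction $h$ of the nodes, breaks the induced subgraph into components of size at most $K(h)$.

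Now let $m\ge2$ be an integer and $p$ a positive probability vector on $I(G)$. Give node $i$ the level $\lfloor\log_m p_i\rfloor$, and make three deletions.

- Delete every node with a neighbor at least two levels higher. This removes mass at most $D/m$.
- Delete the lightest residue class of levels modulo $m$. This removes mass at most $1/m$. Within each remaining component, the masses of the nodes differ by a factor of at most $m^m$.
- Apply the preceding paragraph to each component with $h=m^{-m-1}$. This removes mass at most $1/m$.

We have deleted mass at most $(D+2)/m$ and obtained components of size at most $K:=K(m^{-m-1})$. By continuity this is possible for every probability vector $p$. The minimax theorem then gives a random deleted set $Z$, with the same bound on components, such that $\mathbb P(i\in Z)\le(D+2)/m$ for every $i$.

Let $\varphi_i$ be the expectation of the uniform distribution on the component of $i$ in $G-Z$, using $\{i\}$ when $i\in Z$. It is supported in $N_K(i)$, and $|\varphi_i-\varphi_{i'}|_1\le4(D+2)/m$ for adjacent nodes. Since $m$ is arbitrary, $\mathcal G$ has property A. This contradiction proves the claim.

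*Step 2.* Set $\theta:=(1-h^2/(4D^2))^{1/2}$ and fix $\ell$ with $\theta^\ell\le1/20$. Take $F$ satisfying (5) with $K=b^{\ell\gamma}$, and let $\nu:=\#I(F)$. Let $\Lambda$ be the Laplacian of $F$ and $P:=\mathrm{Id}-\Lambda/(2D)$. The matrix $P$ is symmetric and stochastic, with spectrum in $[0,1]$.

If $f$ is supported on at most $K$ nodes, apply (5) to the superlevel sets of $f^2$. With the Cauchy–Schwarz inequality this gives

$$h|f|_2^2\le\sum_{\{i,j\}\text{ edge of }F}|f_i^2-f_j^2|\le(2D\,f^\top\Lambda f)^{1/2}|f|_2.$$

Hence $|Pf|_2^2\le f^\top Pf\le\theta^2|f|_2^2$. Iterating from unit vectors shows that, for $Q:=P^\ell$ and $1\le s\le\gamma$, all entries of $Q^s$ are at most $20^{-s}$.

Join distinct nodes $i,j$ of $F$ independently with probability $10Q_{ij}$. Joined nodes have distance at most $\ell$ in $G$. The expected number of edges is at least $19\nu/4$. The expected number of cycles of length at most $\gamma$ is at most

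$$\sum_{s=3}^\gamma10^s\operatorname{tr}Q^s\le\nu/4.$$

For some outcome, deleting one edge from each short cycle therefore leaves more than $2\nu$ edges. Repeatedly deleting nodes of degree at most two removes at most $2\nu$ edges. What remains is a nonempty graph of girth greater than $\gamma$, with degrees between $3$ and $b^\ell$.

Finally, replace each node of degree $s$ by a path of $s-2$ nodes, distributing its edges so that all degrees equal three. This does not reduce the girth. Let $\pi$ map each path to the node it replaces. ∎

**Lemma 12.** *Every cubic graph $H$ has a node-edge matrix $E$, with $E_{ve}\in\{-1,1\}$ for $v\in e$ and $E_{ve}=0$ otherwise, such that $EE^\top\succeq\frac16\mathrm{Id}$. For this matrix, every $y\in\mathbb R^{I(H)}$ can be written as $y=Ef$ with $|f|\le12|y|$.*

*Proof.* Marcus, Spielman and Srivastava [21, Theorem 5.3] proved that the edges of a cubic graph can be signed so that all eigenvalues of the signed adjacency matrix $A_{\rm s}$ are at most $2\sqrt2$. For $e=\{v,v'\}$, choose the signs in $E$ so that $E_{ve}E_{v'e}=-(A_{\rm s})_{vv'}$. Then

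$$EE^\top=3\,\mathrm{Id}-A_{\rm s}\succeq(3-2\sqrt2)\,\mathrm{Id}\succeq\tfrac16\mathrm{Id}.$$

If $z$ has entries in $\{-1,0,1\}$, then $|E^\top z|_1\ge\frac12|E^\top z|_2^2\ge\frac1{12}|z|_1$. For general $z$, put $z^t_v:=\operatorname{sign}(z_v)$ if $|z_v|>t$, and $z_v^t:=0$ otherwise. Since

$$|z_v\pm z_{v'}|=\int_0^\infty|z^t_v\pm z^t_{v'}|\,dt,$$

integration gives $12|E^\top z|_1\ge|z|_1$. The two sides are the support functions of $\{Ef:|f|\le12\}$ and of the unit cube. Thus the first set contains the second. ∎

Given $G,H,\pi,\ell$ as in Lemma 11 and $E$ as in Lemma 12, we define a linear network on $G$. For each edge $e$ of $H$, choose one endpoint and call its image $\pi(e)$. Place a scalar state $y_v$ at $\pi(v)$ and a scalar input $u_e$ at $\pi(e)$. Each input reaches both endpoints $v\in e$ through delay lines:

$$
\begin{aligned}
z^1_{ev}(t+1)&=u_e(t),\qquad z^{s+1}_{ev}(t+1)=z^s_{ev}(t)\quad(1\le s<\ell),\\
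y_v(t+1)&=2y_v(t)+\sum_{e\ni v}E_{ve}\,z^\ell_{ev}(t).
\end{aligned}\tag{6}
$$

The states $z^1_{ev},\dots,z^\ell_{ev}$ are placed successively along a shortest path from $\pi(e)$ to $\pi(v)$, starting at $\pi(e)$ and repeating the last node if necessary. Nodes without a state receive a scalar state with successor zero. Nodes without an input receive an input with no effect. All $n_i,m_i$ are bounded in terms of $D$ and $\ell$.

For $s\in I(H)$, let $F_s(r)$ be the set of edges $e$ of $H$ with $\operatorname{dist}(\pi(e),\pi(s))\le r$. These are the edges whose inputs may depend on $y_s(0)$ under a feedback of radius $r$.

**Proposition 13.** *Network (6) is of type $(5,\ell+1,0,12\cdot5^{\ell+1})$. Suppose that no $F_s(r)$ contains a cycle. Then for every $T\in\mathbb N^*$, every feedback of length $T$ and radius $r$, and every $\delta>0$, there is an initial state $\xi$ with zero delay states such that*

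$$|\xi|=\delta,\qquad |y(T)|\ge2^T\delta.$$

*Proof.* Conditions (A1) and (A2) hold with $a=5$. Put $M:=\ell+1$, and let $\bar y$ be the value of $y(M)$ under zero input, so that $|\bar y|\le5^M|\xi|$. By Lemma 12 there is $f$ with $Ef=-\bar y$ and $|f|\le12\cdot5^M|\xi|$. Apply $u(0)=f$, followed by zeros. Then $x(M)=0$. Before time $M$, each coordinate equals either its zero-input value or a component of $f$. This proves (A3).

Now consider a feedback of radius $r$, and start with $y(0)=y$ and zero delay states. The two delay lines of an edge carry the same signal. Therefore

$$y(T)=\Phi(y):=2^Ty+Ef(y),$$

where $f_e(y)$ is a linear combination of $u_e(0),\dots,u_e(T-1)$. It depends only on those $y_s$ with $e\in F_s(r)$. So does its odd part $\bar f_e(y):=\frac12(f_e(y)-f_e(-y))$.

For each $s$, the edges in $F_s(r)$ form a forest. Propagating signs along it gives numbers $X_{vs}\in\{-1,1\}$, $v\in I(H)$, with $X_{ss}=1$ and

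$$E_{ve}X_{vs}=-E_{v'e}X_{v's}\qquad\text{for all }e=\{v,v'\}\in F_s(r).$$

For each node $v$, define the initial state $y^v:=\delta\,(X_{vs})_{s\in I(H)}$. Then $|y^v|=y^v_v=\delta$.

For an edge $e=\{v,v'\}$, the vectors $E_{ve}y^v$ and $-E_{v'e}y^{v'}$ agree in every coordinate on which $\bar f_e$ depends. Since $\bar f_e$ is odd,

$$E_{ve}\bar f_e(y^v)+E_{v'e}\bar f_e(y^{v'})=0.$$

The inputs therefore cancel edge by edge in the sum

$$\sum_v\frac{\Phi_v(y^v)-\Phi_v(-y^v)}2=2^T\delta\,\#I(H)+\sum_e\sum_{v\in e}E_{ve}\bar f_e(y^v)=2^T\delta\,\#I(H).$$

Hence $|\Phi(y)|\ge2^T\delta$ for one of the initial states $y=\pm y^v$. ∎

**Remark 14.** (a) With bounded inputs, this growth becomes divergence. Impose $|u_e|\le1$. The central feedback still steers the cube $|\xi|\le(12\cdot5^{\ell+1})^{-1}$ to zero. Given $\delta>0$ and $r_0$, choose $T$ with $2^T\delta>3$, and suppose that the hypothesis of Proposition 13 holds for $r=T(r_0+1)$. For every controller communicating over $r_0$ edges per step, some initial state of norm $\delta$ then leads to $|y_v(T)|>3$ for some $v$. This trajectory diverges, because $|y_v(t+1)|-3\ge2(|y_v(t)|-3)$.

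(b) The obstruction depends on the choice of fs-CLF. We have $\frac16\mathrm{Id}\preceq EE^\top\preceq6\,\mathrm{Id}$. Thus the input
$$u(0)=-\tfrac16E^\top\sum_{s=0}^{K-1}\big(\mathrm{Id}-\tfrac16EE^\top\big)^s\bar y,$$
followed by zeros, gives $|x(M)|_2\le(35/36)^K|\bar y|_2$. For large $K$ independent of $H$, this makes the Euclidean norm a fs-CLF for (6), with a linear feedback of size-independent radius.

### 4.3. Characterization of the graph classes

We can now answer the question posed in the introduction.

**Theorem 15.** *For a class $\mathcal G$ of finite connected graphs of bounded degree, the following are equivalent.*

1. *$\mathcal G$ has property A.*
2. *For every type $(a,M,c,d)$ and $\sigma\in(c,1)$ there are $k,r\in\mathbb N^*$ and $\kappa\ge1$ such that every network of this type on a graph in $\mathcal G$ has a feedback $q$ of length $kM$ and radius $r$ with*
$$|x(t,\xi,q)|\le\kappa|\xi|\quad(t\le kM),\qquad|x(kM,\xi,q)|\le\sigma^k|\xi|\qquad\text{for all }\xi.$$
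3. *For every type and every $\bar n$ there is $r$ such that every linear network of this type on a graph in $\mathcal G$, with $n_i,m_i\le\bar n$, has a feedback $q$ of radius $r$ and some length $T\ge 1$ with $|x(T,\xi,q)|\le|\xi|$ for all $\xi$.*

*Proof.* The first statement implies the second by Proposition 9, and the second implies the third.

Suppose that property A fails, and take $\ell$ from Lemma 11. The networks (6) then have a common type and a common bound $\bar n$ on their local dimensions. Given $r$, choose $H$ of girth greater than $3b^{\ell+r}$. Each $F_s(r)$ has at most $3b^{\ell+r}$ edges, so it contains no cycle. By Proposition 13, the third statement fails. ∎

The following examples quantify the obstruction and examine the hypotheses.

**Example 16.** Let $G=H$ be cubic, with $\pi=\mathrm{id}$ and $\ell=1$. Network (6) has type $(5,2,0,300)$, so a central controller reaches zero in two steps. The edges in $F_s(r)$ lie within $N_{r+1}(s)$, and they contain no cycle if the girth exceeds $2r+3$. There are arbitrarily large connected cubic graphs with $\nu$ nodes and girth at least $\log_2\nu-O(1)$ [22]. On these graphs, a feedback that makes the maximum norm a fs-CLF needs radius at least $\frac12\log_2\nu-O(1)$, whatever its length.

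**Example 17.** The step may have to be lengthened even on paths. On the path with nodes $1,\dots,\nu$, take scalar inputs and

$$s_i^+=0,\qquad p_i^+=s_i,\qquad z_i^+=u_i,\qquad y_i^+=3\min_{\zeta\in\mathcal C}|(p_i,z_i,z_{i+1})-\zeta|\quad(i<\nu),$$

with $y_\nu^+=0$. Here $\mathcal C$ is the closed cone

$$\mathcal C:=\{(p,z,z'):pzz'\ge0,\ |z|\ge|p|,\ |z'|\ge|p|\}.$$

Choose $u_i(0)=\pm|\xi|$ successively so that $s_i(0)u_i(0)u_{i+1}(0)\ge0$, and set $u(1)=0$. Then $x(2)=0$, and the network has type $(3,2,0,3)$.

Suppose that a feedback of length $2$ and radius $r$ achieves $|x(2)|\le|\xi|$. Start with $s_i\in\{-1,1\}$ and all other states zero. Each triple $(s_i,u_i(0),u_{i+1}(0))$ lies within $1/3$ of a point of $\mathcal C$, whose entries must have modulus at least $2/3$. Hence $s_iu_i(0)u_{i+1}(0)>0$, and

$$\operatorname{sign}\big(u_1(0)u_\nu(0)\big)=s_1\cdots s_{\nu-1}.$$

For $\nu\ge2r+3$, changing $s_{r+2}$ changes only the right side, a contradiction. Thus $k=1$ is impossible in general in Theorem 15.

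**Example 18.** Without (A2), the radius may have to equal the diameter, on any connected graph. Let $Z:=\{0\}\cup\{2^m:m\in\mathbb Z\}$ and

$$z_i^+=u_i,\qquad y_i^+=16\max\Big\{|y_i|-z_i,\ \min_{\zeta\in Z}|z_i-\zeta|,\ \max_{j\in N_1(i)}|z_i-z_j|\Big\}.$$

Set every $u_i(0)$ equal to the least element of $Z$ that is at least $32|\xi|$, and set $u(1)=0$. This shows that (A1) and (A3) hold with $(a,M,c,d)=(32,2,0,64)$.

Consider a feedback of length $T$ that keeps the zero state at rest and has radius $r$ smaller than the diameter. Choose nodes $i_0,i_1$ at distance greater than $r$. Start with $y_{i_0}=1$ and all other states zero. Then $z_{i_1}(t)=0$ for $t\le T$.

Suppose that $\mu:=|y(t)|>0$ and $|y(t+1)|\le\mu$ for some $t<T$. Follow a path from $i_1$ to a node where $|y_i(t)|=\mu$. Along it, $z(t)$ rises from $0$ to at least $15\mu/16$, in steps of at most $\mu/16$, while staying within $\mu/16$ of $Z$. But $[0,15\mu/16]$ contains two consecutive elements of $Z$ more than $3\mu/16$ apart, and this gap cannot be crossed. Hence $|y(t)|$ increases strictly, and $|x(T)|>|\xi|$.

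## 5. Conclusions and outlook

For Lipschitz, scale-invariant networks without state constraints, we have determined the graph classes of bounded degree on which a maximum-norm fs-CLF always admits a feedback of size-independent radius. They are the classes with property A. On these classes, contractive MPC on changing cells comes arbitrarily close to the certified centralized rate. On every other class, localization already fails for linear networks with deadbeat central control.

The constants in Lemma 8 are large, and we have not optimized the period or the overshoot. Explicit schedules for grids and trees may give much smaller values. State constraints remain open, since conflicting plans can violate them near cell boundaries. It would also be useful to treat the general measurement functions of [3], which describe tasks such as synchronization.
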